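# On Fast Ways to Replay: Insertion, Deletion, and Order-Preserving Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Any-process generation lets a language model unmask, remask, insert and delete tokens, and each run can be recorded as a log of edits. Yang et al. (2025) separate it from autoregression by conjecturing that such logs are hard to read in constant depth. In this paper, we ask how many parallel steps it actually takes to recover a sequence from its log. We show that for $n$ edits, the optimal depth of polynomial-size unbounded fan-in circuits is $\Theta(\log n/\log\log n)$, with no hardness assumption. An ordinary masked diffusion model, which has no editing operations, attains this number of decoding steps. The upper bound improves on the $O(\log n)$ depth of repeated doubling. It follows from a general theorem: any $n$ non-decreasing maps on $n$ points can be composed in the depth needed for parity, up to a constant factor. We also prove the conjecture in a stronger form, by showing that replay is $\mathsf{NC}^1$-hard even when the log contains only insertions.

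## 1 Introduction

Programs, proofs and articles are written by revision, and the simplest record of revision is a list of edits: insert here, delete there, overwrite this token. Each edit names a position in the text as it stood at that moment. One early insertion can change the meaning of every later position, so the log appears to demand being read in order.

This matters for the comparison of generation processes. Yang et al. (2025) introduce the *Any-Process Masked Diffusion Model* (AP-MDM), which applies edits directly to its sequence. An *Auto-Regressive Model* (ARM) can only append descriptions of edits, and must then work out what sequence they describe. Their Theorem 6 argues that a constant-depth ARM cannot do so. It relies on their Conjecture 14, which says that following one item through insertions and deletions is $\mathsf{NC}^1$-hard.

The conjecture concerns only whether a constant number of steps suffices. It leaves open how much computation a model saves by having its edits applied for it. We therefore ask:

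> *How many parallel steps does it take to recover a sequence from its edit log?*

The natural guess is $\log n$. Each edit maps old positions to new ones, and $n$ maps can be composed in $\log n$ rounds of doubling. To our knowledge nothing faster is known for arbitrary maps, and none had been shown for edits.

We find that **an edit log is hard enough to evaluate any Boolean formula, yet can be replayed faster than by doubling.**

**Hardness from Insertion Alone:** A log consisting only of insertions can evaluate a formula, with the value encoded in the final position of one token (Theorem 1). This proves the conjecture.

**The Power of Order:** Insertions and deletions never make two tokens cross. We show that this property alone allows $n$ maps to be composed in depth $O(\log n/\log\log n)$ (Theorem 2). This is our main technical result.

**Optimal Replay:** The depth of replay is $\Theta(\log n/\log\log n)$ (Theorem 3). So is the number of decoding steps for masked diffusion with $\mathsf{AC}^0$ steps (Theorem 4).

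## 2 Preliminary

**Edit Logs.** Let $\mathsf M$ be the mask token. Following Yang et al. (2025), a *log* is a list of triplets (operation, position, value), applied one after another. There are four operations at a position $p$:

- **unmask** replaces the mask at $p$ by the value;
- **remask** replaces the token at $p$ by $\mathsf M$;
- **insert** adds an $\mathsf M$ after $p$;
- **delete** removes the mask at $p$.

A log is *valid* if every operation is applicable when it is reached. Tokens and positions are written with $O(\log n)$ bits.

**Definition 1 (Replay).** The input of $\mathrm{REPLAY}_n$ is a sequence of at most $n$ tokens and a valid log of at most $n$ edits. The output is the final sequence.

**Definition 2 (Preserves; Allender et al., 2006).** The input of $\mathrm{PRESERVES}$ is a list, a sequence of positional insertions and deletions, and indices $i,j$. The question is whether the item that starts at position $i$ survives and ends at position $j$.

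**Circuits.** A *circuit* has NOT gates and unbounded fan-in AND and OR gates. $\mathsf{AC}^0$ means polynomial size and constant depth. $\mathsf{TC}^0$ also allows majority gates, and $\mathsf{NC}^1$ means fan-in two and logarithmic depth. Logarithms are binary.

**Masked Diffusion Model (MDM).** An MDM starts from the input padded with masks. At each step it unmasks a fixed number of positions, those where its Transformer is most confident. We say that it has *$\mathsf{AC}^0$ steps* if, along every run, the next sequence is computed from the current one by an $\mathsf{AC}^0$ circuit. Steps of this kind model finite-precision Transformers (Li et al., 2024; Svete & Sabharwal, 2025; Jiang et al., 2025).

## 3 Hardness of Replay

An insertion after $p$ moves the token at $x$ to $x+\mathbf 1[x>p]$. It is thus a threshold test whose outcome is added to the position. Such tests can be nested to logarithmic depth within a log of polynomial length.

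**Theorem 1 (Hardness of Insertion).** *$\mathrm{PRESERVES}$ is $\mathsf{NC}^1$-hard under DLOGTIME-uniform $\mathsf{AC}^0$ many-one reductions, even if all updates are insertions, and even if all are deletions. Computing one specified output token of $\mathrm{REPLAY}$ is $\mathsf{NC}^1$-hard under the same reductions, even for logs of insertions only.*

The proof, in Appendix C, translates a whole window of positions by an amount that depends on a subformula. To evaluate a gate, we translate by each of its two inputs, apply a threshold, and then translate by the two complements. The inputs cancel and only the value of the gate remains.

**This proves Conjecture 14 of Yang et al. (2025).** Constant-depth log-precision Transformers lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). Unless $\mathsf{TC}^0=\mathsf{NC}^1$, they therefore cannot replay a log in one forward pass, even for a process that never erases anything.

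## 4 The Power of Order

### 4.1 Composing Non-Decreasing Maps

**Theorem 2 (Composition).** *There are circuits of polynomial size and depth $O(\log n/\log\log n)$ that, given the tables of non-decreasing maps $f_1,\dots,f_n:\{0,\dots,n\}\to\{0,\dots,n\}$, output the table of $f_n\circ\cdots\circ f_1$.*

To beat doubling, we want to compose $B=(\log n)^{\Omega(1)}$ maps at a time. Trying all intermediate positions takes size $n^B$, which is too large. The proof, in Appendices B and D, avoids this in three steps.

**Track from Coarse to Fine.** Suppose a trajectory is known up to a small error. The next few digits of all $B$ intermediate positions can then be found together by exhaustive search. This succeeds whenever rounding errors are not greatly amplified along the trajectory.

**Zoom In on the Failures.** Some trajectories do amplify errors. Since trajectories cannot cross, a large error requires a large empty gap beside the trajectory, and there is room for only a few such gaps. We keep the trajectories that failed and renumber their positions to close the gaps. The same argument then shows that most of them succeed.

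**Run All Time Scales Together.** Long intervals do not wait for their subintervals to finish. They use whichever values are already known, and a single potential function bounds the number of rounds.

### 4.2 Optimal Replay

**Theorem 3 (Depth of Replay).** *The minimum depth of polynomial-size circuits for $\mathrm{REPLAY}_n$ is $\Theta(\log n/\log\log n)$. The lower bound holds even for logs of insertions only.*

The lower bound is a short reduction from parity (Appendix E). The content of the theorem is that it can be matched. **Up to a constant factor, reconstructing an arbitrarily edited sequence takes no more depth than counting the edits.**

Theorem 2 also decides, in the same depth, whether insertions can turn $\mathbf x$ into $\mathbf y$, that is, whether $\mathbf x$ is a subsequence of $\mathbf y$. Let $f_i(p)$ be the first position after $p$ at which $\mathbf y$ has the token $x_i$, or $|\mathbf y|+1$ if there is none. These maps are non-decreasing, and the answer is yes exactly when their composition sends $0$ to at most $|\mathbf y|$.

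**Remark.** Suppose a log could also exchange two positions. By moving items between the two halves of a sequence of length $2n$, a log of $n^2$ exchanges would encode any product of $n$ permutations of $n$ points. That problem is complete for logarithmic space (Immerman & Landau, 1995). Extending Theorem 3 to exchanges would therefore give sublogarithmic depth for all of $\mathsf L$.

### 4.3 Replay by Masked Diffusion

**Theorem 4 (Decoding Steps).** *There is an MDM with polynomial context length and $\mathsf{AC}^0$ steps that solves $\mathrm{REPLAY}_n$, written in binary, in $O(\log n/\log\log n)$ decoding steps. Its backbone is a constant-depth encoder with average-hard attention, embedding size $O(\log n)$, and positional embeddings that depend on $n$. Every MDM with polynomial context length and $\mathsf{AC}^0$ steps needs $\Omega(\log n/\log\log n)$ steps.*

The proof is in Appendix F. For models whose steps can count exactly, the parity bound does not apply, and Theorem 1 takes its place. A replay in $o(\log n/\log\log n)$ steps, each in $\mathsf{TC}^0$, would give polynomial-size threshold circuits of that depth for all of $\mathsf{NC}^1$.

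## 5 Conclusion

Recovering a sequence from $n$ edits takes $\Theta(\log n/\log\log n)$ parallel steps. Insertion alone makes the problem $\mathsf{NC}^1$-hard, and preservation of order lets it be solved faster than by doubling. These results concern expressivity: the polynomial context length is large, and we make no claim about learning. We do not determine whether replay lies in $\mathsf{NC}^1$. Related work is discussed in Appendix A.

## Appendix A: Related Work

Allender et al. (2006) introduce $\mathrm{PRESERVES}$ as a reformulation of reachability in layered grid graphs with in-degree and out-degree at most one. They show that this problem is $\mathsf{TC}^0$-hard and lies in $\mathsf L$, and they obtain $\mathsf{NC}^1$-hardness when paths may merge. These are the closest earlier bounds we know. Lohrey (2026) proves $\mathsf{NC}^1$-hardness of subsequence testing, where paths also merge. Theorem 1 needs neither merging nor deletion.

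Our reduction uses uncomputation, due to Bennett (1973), in the additive style of Ben-Or & Cleve (1992). Related nested constructions on a line appear in Kawamura (2010) and, for Thompson's group $F$, in Bartholdi et al. (2020). Those settings allow contraction as well as expansion. With insertions alone distances never shrink, and translating whole windows is what keeps the log polynomial.

Chandra et al. (1984) obtain depth $O(\log n/\log\log n)$ for $\mathsf{NC}^1$ by exhaustive search over $O(\log n)$ bits at a time. In our problem a single position already has that many bits. Correcting a coarse trajectory by fine runs on subintervals is in the spirit of the parareal method (Lions et al., 2001). Working on all levels of a tree at once follows Cole (1988). Lemma 5 below is the approximate prefix-sum technique of Goldberg & Zwick (1995), and we include its proof for completeness.

Svete & Sabharwal (2025) and Jiang et al. (2025) relate decoding steps to circuit depth, and London & Kanade (2025) simulate circuits with padding tokens. The passage from Theorem 3 to Theorem 4 follows their approach.

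## Appendix B: Key Tools

We use four published facts.

- **(F1)** Sums of $O(\log n)$ numbers of $O(\log n)$ bits are computable in DLOGTIME-uniform $\mathsf{AC}^0$ (see Hesse et al., 2002).
- **(F2)** For every constant $c$, there are $\mathsf{AC}^0$ circuits that, given $n$ bits of which $w$ are ones, output an integer between $w$ and $(1+\log^{-c}n)w$ (Ajtai & Ben-Or, 1984; Ajtai, 1993).
- **(F3)** Polynomial-size circuits for the parity of $n$ bits have depth $\Omega(\log n/\log\log n)$ (Håstad, 1986).
- **(F4)** Uniform $\mathsf{NC}^1$ equals alternating logarithmic time. Hence evaluating a complete binary tree of alternating AND and OR gates, given its leaf bits, is $\mathsf{NC}^1$-hard under DLOGTIME-uniform $\mathsf{AC}^0$ reductions (see Barrington et al., 1990).

We also use freely that comparisons, and lookups in polynomial-size tables, are in $\mathsf{AC}^0$. Throughout, $n$ is sufficiently large.

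### B.1 Renumbering in Constant Depth

**Lemma 5.** *There are $\mathsf{AC}^0$ circuits that, given $U\subseteq\{0,\dots,n\}$, output a strictly increasing map $\pi:U\to\{0,\dots,4|U|\}$.*

*Proof.* Let $L=\lceil\log(n+1)\rceil$ and $\eta=1/L$. For each dyadic interval $I\subseteq[0,2^L)$ of length $2^h$, use (F2) to compute $\hat c(I)$ between $|U\cap I|$ and $(1+\eta)|U\cap I|$. Put
$$w(I)=\lfloor(1+\eta)^h\,\hat c(I)\rfloor .$$
Let $I_0,I_1$ be the left and right halves of $I$. Since $(1+\eta)\hat c(I)\ge\hat c(I_0)+\hat c(I_1)$, we have $w(I)\ge w(I_0)+w(I_1)$.

Let $\pi(x)$ be the sum of $w(I_0)$ over all dyadic $I$ with $x\in I_1$. This is in $\mathsf{AC}^0$ by (F1), and
$$\pi(x)\le w([0,2^L))\le(1+\eta)^{L+1}|U|\le4|U|.$$

Take $x<y$ in $U$, and let $I$ be the smallest dyadic interval containing both. Larger intervals contribute equally to $\pi(x)$ and $\pi(y)$. The interval $I$ contributes $w(I_0)$ to $\pi(y)$ and nothing to $\pi(x)$. Smaller intervals contribute at most $w(I_0)-w(\{x\})<w(I_0)$ to $\pi(x)$. Hence $\pi(x)<\pi(y)$. ∎

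### B.2 Few Trajectories Are Wild

Fix non-decreasing maps $\varphi_1,\dots,\varphi_\ell$ on $\{0,\dots,n\}$ and a power of two $K\ge2(\ell+1)$. Let $q$ be the least integer with $K^q>n$. A *scale* is one of $1,K,K^2,\dots$, and $\lfloor x\rfloor_\sigma$ is $x$ rounded down to a multiple of $\sigma$. The *trajectory* of $x_0$ is given by $b_0=x_0$ and $b_\tau=\varphi_\tau(b_{\tau-1})$. Its *endpoint* is $b_\ell$.

**Definition 3 (Tame and Wild).** Let $\sigma$ be a scale. A *$\sigma$-path* from $x_0$ is a sequence
$$z_0=\lfloor x_0\rfloor_{\sigma_0},\qquad z_\tau=\lfloor\varphi_\tau(z_{\tau-1})\rfloor_{\sigma_\tau},$$
where each $\sigma_\tau$ is a scale at most $\sigma$. The pairs $(\tau,z_\tau)$ on such paths are *$\sigma$-reachable*. The start $x_0$ is *tame* if, for every scale $\sigma$, every $\sigma$-reachable pair $(\tau,z)$ satisfies
$$b_\tau-K\sigma\le z\le b_\tau .$$
Otherwise $x_0$ is *wild*.

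The upper inequality always holds, by monotonicity. The lower one is automatic for $\sigma\ge K^q$.

**Lemma 6.** *Suppose the trajectories of all starts in $[0,u]$ stay in $[0,u]$. Then the wild starts in $[0,u]$ have at most $2q(\ell+1)^2u/K$ distinct endpoints.*

*Proof.* Choose one wild start for each such endpoint. The chosen trajectories have distinct endpoints, so they never meet. By monotonicity we can number them so that $b^1_\tau<\dots<b^M_\tau$ at every time $\tau$. For $r\le0$ put $b^r_\tau=r-1$.

We claim that every $\sigma$-path from $b^r_0$, for $1\le r\le M$, satisfies
$$z_\tau\ge b_\tau^{\,r-(\tau+1)\sigma}.\tag{1}$$
Indeed, $z\ge b^{r'}_{\tau-1}$ implies $\varphi_\tau(z)\ge b^{r'}_\tau$. This is monotonicity if $r'\ge1$, and is trivial if $r'\le0$. Each rounding loses less than $\sigma$, and $b^{r'}_\tau-\sigma\ge b^{r'-\sigma}_\tau$. So each of the $\tau+1$ roundings lowers the index by at most $\sigma$, which proves (1).

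Since $b^r_0$ is wild, (1) gives a scale $\sigma<K^q$ and a time $\tau$ with
$$b^r_\tau-b^{r-d}_\tau>K\sigma,\qquad\text{where } d=(\ell+1)\sigma.\tag{2}$$

Fix $\sigma$ and $\tau$. Call an integer below $b^M_\tau$ a *hole* if it is not of the form $b^{r'}_\tau$. Holes lie in $[0,u)$, so there are at most $u$ of them. If $r$ satisfies (2), at least $K\sigma-d\ge K\sigma/2$ holes lie between $b^{r-d}_\tau$ and $b^r_\tau$. Each hole lies in this range for at most $d$ values of $r$. So at most $2du/(K\sigma)=2(\ell+1)u/K$ indices $r$ satisfy (2). Summing over $q$ scales and $\ell+1$ times bounds $M$. ∎

### B.3 Tracking Tame Trajectories

**Lemma 7.** *Let $\ell=B^H$ with $B\ge2$. There is a circuit of depth $O(q+H)$ and size $(n\ell K^B)^{O(1)}$ that, given $\varphi_1,\dots,\varphi_\ell$ and $x_0$, outputs either the trajectory of $x_0$ or "fail". It does not fail if $x_0$ is tame. The implied constants are absolute.*

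*Proof.* We fill a table with entries $(i,h,s,x)$. Here $0\le i\le q$ and $0\le h\le H$, the time $s<\ell$ is a multiple of $B^h$, and $x\in\{0,\dots,n\}$ is a multiple of $K^i$. An entry is either blank or holds the *rounded run*
$$z_s=x,\qquad z_\tau=\lfloor\varphi_\tau(z_{\tau-1})\rfloor_{K^i}\quad(s<\tau\le s+B^h).$$

**Filling the Table.** Entries with $h=0$ are filled directly. Entries with $i=q$ are filled with zeros. For any other entry, put $s_k=s+kB^{h-1}$ and proceed as follows.

1. Look up the coarser entry $(i+1,h,s,\lfloor x\rfloor_{K^{i+1}})$. If it is blank, leave the present entry blank. Otherwise call its run $(y_\tau)$.
2. For every integer tuple $(e_1,\dots,e_B)\in[-K^2,K^2]^B$, put $v_0=x$ and $v_k=y_{s_k}+e_kK^i$.
3. Accept the tuple if, for each $k=1,\dots,B$, the entry $(i,h-1,s_{k-1},v_{k-1})$ exists, is filled, and ends at $v_k$.
4. If a tuple is accepted, fill the entry with the concatenation of its $B$ runs.

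By induction, an accepted tuple has $v_k=z_{s_k}$ for all $k$. It is therefore unique, and every filled entry is correct.

All tuples are tested in parallel, so each entry takes constant depth. Computing the entries with indices $(i,h)$ at stage $q-i+h$ gives the stated depth and size. We output the entry $(0,H,0,x_0)$, which involves no rounding, or "fail" if it is blank.

**Tame Starts Succeed.** Let $x_0$ be tame. We show by induction on $q-i+h$ that the entry $(i,h,s,x)$ is filled whenever $(s,x)$ is $K^i$-reachable. This is immediate if $h=0$ or $i=q$.

Otherwise, note that rounding at one scale and then at a coarser scale equals rounding at the coarser scale. Hence $(s,\lfloor x\rfloor_{K^{i+1}})$ is $K^{i+1}$-reachable, and the coarser entry is filled by induction. Every $(\tau,y_\tau)$ is $K^{i+1}$-reachable, and every $(\tau,z_\tau)$ is $K^i$-reachable.

By tameness, $y_\tau$ and $z_\tau$ both lie in $[b_\tau-K^{i+2},b_\tau]$. Both are multiples of $K^i$, so some tuple in step 2 has $v_k=z_{s_k}$ for all $k$. The $B$ entries it refers to are filled by induction, so it is accepted. Finally, $(0,x_0)$ is $1$-reachable, so the output entry is filled. ∎

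## Appendix C: Proof of Theorem 1

Put $C_d=8(16^d-1)/15$, so that $C_0=0$ and $C_d=16C_{d-1}+8$.

**Lemma 8.** *Let $\Phi$ be a complete binary AND/OR tree of depth $d$, with bits at its leaves and value $v$. For all integers $c,D\ge1$, there is a sequence $S(\Phi,c,D)$ of insertions that moves every position $x\in(c,c+4D]$ to*
$$x+(C_d+v)D .$$
*Each insertion is made after a position in $[c,\ c+4\cdot16^dD]$.*

*Proof.* For $d=0$, make $D$ insertions after $c$ if $v=1$, and $D$ insertions after $c+4D$ if $v=0$.

For $d>0$, let the subtrees be $\Phi_1,\Phi_2$, with values $v_1,v_2$. Let $\neg\Phi_i$ be obtained by exchanging AND with OR and flipping the leaves, so that its value is $1-v_i$. Put $\theta=2$ if the root is AND and $\theta=1$ if it is OR. Then $v=\mathbf 1[v_1+v_2\ge\theta]$.

Put $W=4D$ and $E=C_{d-1}W$. The sequence consists of the five pieces below. The last column follows the position $x=c+y$, where $0<y\le W$.

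| Piece | Insertions | Position afterwards |
|---|---|---|
| 1 | $S(\Phi_1,c,W)$ | $c+E+y+v_1W$ |
| 2 | $S(\Phi_2,c+E,W)$ | $c+2E+y+(v_1+v_2)W$ |
| 3 | $D$ insertions after $c+2E+\theta W$ | $c+2E+y+(v_1+v_2)W+vD$ |
| 4 | $S(\neg\Phi_1,c+2E,W)$ | $c+3E+y+(1+v_2)W+vD$ |
| 5 | $S(\neg\Phi_2,c+3E,W)$ | $c+4E+y+2W+vD$ |

Before each recursive piece $S(\cdot,c',W)$, the position lies in $(c',c'+3W+D]\subseteq(c',c'+4W]$. So the induction hypothesis applies. Row 3 holds because $y+(v_1+v_2)W>\theta W$ exactly when $v_1+v_2\ge\theta$. Since $4E+2W=C_dD$, the final position is as claimed.

Finally, $E\le16^{d-1}W$. Every insertion is therefore made after a position that is at least $c$ and at most $c+3E+4\cdot16^{d-1}W\le c+4\cdot16^dD$. ∎

**The Reduction.** Let $\Phi$ be an instance of the problem in (F4), of depth $d$. Start from a sequence of length $1+4\cdot16^d$, with a $1$ at position $2$ and $0$ elsewhere, and apply $S(\Phi,1,1)$. All insertions are valid by Lemma 8, and the $1$ ends at position $2+C_d+v$. It is thus at position $3+C_d$ exactly when $\Phi$ is true. This gives the reduction for both problems.

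**Length and Uniformity.** We arrange the log in $32^d$ slots, indexed lexicographically by $(e_1,\dots,e_d,k)\in\{1,\dots,8\}^d\times\{1,\dots,4^d\}$.

Read the digits from the left, using each to select one of the five pieces. Stop on reaching a piece 3 or a leaf. This identifies a run of $4^h$ equal insertions, where $h$ is the depth of the corresponding tree node. The slot holds the $k$-th of them, provided that all digits read are at most $5$, all unread digits equal $1$, and $k\le4^h$. Every other slot holds an insertion after the current last position, which moves nothing. The current length is determined by the slot index.

Each insertion of $S(\Phi,1,1)$ now occurs exactly once, in the correct order. Its position is computed from the slot index using a sum of $O(d)$ explicit $O(d)$-bit numbers, the parity of the number of negations, and at most one leaf bit. The input has $2^d$ bits, so the reduction is in DLOGTIME-uniform $\mathsf{AC}^0$ by (F1).

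**Deletions Only.** Reverse the log, replace each insertion after $p$ by the deletion of $p+1$, and start from a list of the final length. The item at position $3+C_d$ survives and ends at position $2$ exactly when $\Phi$ is true. ∎

## Appendix D: Proof of Theorem 2

**Parameters.** Let $B$ be the largest power of two that is at most $(\log n)^{1/3}$. Put
$$H=\Big\lfloor\frac{\log n}{B\log B}\Big\rfloor,\qquad R=B^H,\qquad K=R^7 .$$
Then $\log R=\Theta(\log n/B)$ and $K^B\le n^7$. The least $q$ with $K^q>n$ is $O(B)$, and $R\ge64q$ for large $n$. Append identity maps so that the number of maps is $N=R^J\le nR$.

**Blocks, Links and Routes.** For $1\le j\le J$, a *level-$j$ block* is a time interval $[cR^j,(c+1)R^j]\subseteq[0,N]$ with $c$ an integer. It has *layers* $k=0,\dots,R$, at the times $cR^j+kR^{j-1}$. Its *nodes* are the pairs $(k,x)$ with $0\le x\le n$. Nodes of different blocks are regarded as distinct.

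For $k<R$, the *link* of $(k,x)$ leads to $(k+1,y)$, where $y$ is the image of $x$ under the maps between the two layers. The links between two layers form a non-decreasing map.

Every node stores a *route*, which is an initial segment of the path obtained by following links from it. At first the route is the node alone. A route is *complete* when it reaches layer $R$.

All links of level $1$ are *known* from the start. For $j>1$, the link of $(k,x)$ is known once the route of $(0,x)$ is complete in the level-$(j-1)$ block between layers $k$ and $k+1$. The end of that route gives the target of the link.

**One Round.** All blocks of all levels perform the following steps at the same time. Within a round, "known" refers to the state at its start.

1. *Advance.* Extend by one link every route whose last node has a known link. Call these routes *moving*, and let $A$ be the set of their new last nodes.
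2. *Renumber.* Let $U$ be the set of nodes that now lie on the routes of the nodes in $A$. Apply Lemma 5 to each layer of $U$, obtaining new positions in $[0,u]$, where $u=4|U|\le4(R+1)|A|$.
3. *Track.* In the new positions, the known links within $U$ are partial non-decreasing maps. Extend each to $\{0,\dots,n\}$ by using the value at the nearest defined point to the left, or $0$ if there is none. For all layers $k<k'$ and all starts, apply Lemma 7 to the maps between $k$ and $k'$, padded with identities to length $\ell=R$.
4. *Append.* For each $a\in A$, take the longest returned trajectory from $a$ that is a path of known links in $U$. If there is none, take the path consisting of $a$ alone. Append this path to every moving route that ends in $a$.

Only actual links are ever appended, so all routes are correct. Steps 1, 2 and 4 are in $\mathsf{AC}^0$. Step 3 has polynomial size and depth $O(q+H)$.

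**Claim 1.** *If $w\in U$ has a known link, then the target of that link is in $U$.*

*Proof.* Let $w$ lie on the route of $a\in A$ after step 1. If $w$ is not its last node, the target lies on the same route.

If $w$ is the last node, the route of $a$ was moving, since otherwise step 1 would have extended it by the link of $w$. Hence $w\in A$. The route of $w$ contains the target: either it already had more than one node, or step 1 extended it. ∎

Let $a_{j,r}$ be the sum of $|A|$ over all level-$j$ blocks in round $r$, and put $a_{0,r}=0$.

**Claim 2.** *For all $1\le j\le J$ and $r\ge1$,*
$$a_{j,r+1}\le a_{j,r}/R+a_{j-1,r}.$$

*Proof.* Fix a level-$j$ block and a node $z$ of its set $A$ in round $r+1$. Some route ended round $r$ at a node $w$ whose link is now known and leads to $z$. There are two cases.

*The link of $w$ became known during round $r$.* Then $j>1$, and a route in a level-$(j-1)$ sub-block was completed in round $r$. That route was moving, so it passes through a node of the sub-block's set $A$ in round $r$. This node determines the end of the route, and hence $z$. Over all level-$j$ blocks, this case accounts for at most $a_{j-1,r}$ nodes.

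*The link of $w$ was known at the start of round $r$.* In this case $A$, $U$ and $u$ refer to round $r$. The route was moving in round $r$, because a route that does not move keeps its last node, and that node has no known link. So $w$ ends the path chosen in step 4 for some $a\in A$.

By Claim 1, the longer path from $a$ to $z$ is also a path of known links in $U$. It was not chosen, so the circuit of Lemma 7 failed on it. Thus $z$ is the endpoint of a wild start for some pair of layers $k<k'$.

There are at most $R^2$ such pairs. By Lemma 6, the number of nodes $z$ in this case is at most
$$R^2\cdot\frac{2q(R+1)^2u}{K}\le\frac{8qR^2(R+1)^3|A|}{R^7}\le\frac{64q\,|A|}{R^2}\le\frac{|A|}{R}.$$
Summing over blocks proves the claim. ∎

**Number of Rounds.** Put $\Psi_r=\sum_{j=1}^JR^{-j}a_{j,r}$. Claim 2 gives
$$\Psi_{r+1}\le(2/R)\,\Psi_r .$$
Each level has at most $2N(n+1)$ nodes, so $\Psi_1\le2N(n+1)$. After $O(\log n/\log R)=O(B)$ rounds we have $\Psi_r<1/N=R^{-J}$, which forces every $a_{j,r}$ to be zero.

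At that point no route ends at a node with a known link. All level-$1$ links are known, so all level-$1$ routes are complete. Then all level-$2$ links are known, and by induction every route is complete. In the single level-$J$ block, the route of $(0,x)$ ends at position $f_n\circ\cdots\circ f_1(x)$.

The size is polynomial, and the total depth is
$$O(B)\cdot O(q+H)=O\Big(B^2+\frac{\log n}{\log B}\Big)=O\Big(\frac{\log n}{\log\log n}\Big).\qquad∎$$

## Appendix E: Proof of Theorem 3

**Upper Bound.** Let the log have $m\le n$ edits. No position exceeds $2n$. Associate with edit $t$ the following non-decreasing map on $\{0,\dots,2n\}$:
$$f_t(x)=\begin{cases}\min(2n,\ x+\mathbf 1[x>p])&\text{for an insertion after }p,\\ x-\mathbf 1[x>p]&\text{for a deletion at }p,\\ x&\text{otherwise.}\end{cases}$$
The position of an item follows these maps for as long as the item exists. Apply Theorem 2 to all intervals in parallel, padding with identities. This gives $F_{s,t}=f_t\circ\cdots\circ f_{s+1}$ for all $0\le s\le t\le m$.

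A *write* is a triple (time, position, token). The initial token at position $x$ is a write at time $0$ and position $x$. An insertion after $p$ at time $s$ gives the write $(s,p+1,\mathsf M)$. An unmask or remask at $p$ gives a write of the new token at position $p$.

A write at time $s$ and position $x$ *survives* if no edit $t>s$ deletes position $F_{s,t-1}(x)$. The final token at position $y$ is the token of the latest surviving write with $F_{s,m}(x)=y$. If there is no such write, $y$ is beyond the end of the sequence. Given the tables $F_{s,t}$, all of this is in $\mathsf{AC}^0$.

**Lower Bound.** Given bits $x_1,\dots,x_n$, start from the sequence $(0,1)$. Let edit $k$ insert after position $1$ if $x_k=1$, and after the last position $k+1$ otherwise. The token $1$ ends at position $2+\sum_kx_k$. The parity of the bits is then the OR, over all odd positions, of the test that the token there is $1$. This adds constant depth to a circuit for $\mathrm{REPLAY}_n$, so (F3) gives the bound. ∎

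## Appendix F: Proof of Theorem 4

**Lower Bound.** A run of $T$ steps, each in $\mathsf{AC}^0$, unrolls to a circuit of depth $O(T)$ and size $T\cdot n^{O(1)}$. Theorem 3 gives $T=\Omega(\log n/\log\log n)$.

**Layout.** Take the circuit of Theorem 3 and use one position for each wire, including the output wires. Regard each prompt bit as a wire of *stage* $0$ that enters an OR gate of fan-in one and depth $1$. The stage of any other wire is the depth of its source gate. Add unused copies of wires so that every positive stage has the same number $P$ of positions.

The positional embedding of a wire lists its source gate, the type of that gate, its target gate, its stage and the preceding stage. This takes $O(\log n)$ bits.

**Matching.** One attention head can test whether any position has a key equal to a given $m$-bit query. Encode bits as $\pm1$, use the keys also as values, and take the inner product of the query with the output of the head. The result is $m$ if there is a match and at most $m-2$ otherwise. The gated feed-forward layers of Yang et al. (2025) compute and threshold this product in constant depth and width $O(m)$.

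**One Step.** Each masked position makes two such tests.

1. Is some position of the preceding stage still masked?
2. Does some wire entering its source gate carry the bit $c$? Here $c=0$ for an AND gate, and $c=1$ for an OR or NOT gate.

If the first answer is yes, the position outputs uniform logits. Otherwise the second answer determines the value of the gate, and the position gives that value a logit larger by $1$.

By induction, the $P$ most confident masked positions at step $t$ are exactly the wires of stage $t$, and they receive their correct values. Both tests are in $\mathsf{AC}^0$, so the model has $\mathsf{AC}^0$ steps. After $O(\log n/\log\log n)$ steps, the output wires hold the final sequence. ∎
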